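# A non-monotone trust-region algorithm for weakly convex optimization: complexity without smoothness and a sharp acceptance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A modification of Toint's non-monotone acceptance test is shown to give a trust-region method with ordinary quadratic models a complexity bound on nonconvex problems that need not be differentiable. The feasible set is closed and convex, the objective is weakly convex and bounded below, and the model Hessians are bounded. The (sub)gradient has an unknown Hölder exponent $\nu\in[0,1]$, where $\nu=0$ covers Lipschitz functions. If the acceptance threshold exceeds $(1-\nu)/2$, a point that is $\epsilon$-critical in the sense of the Moreau envelope is found in $O(\epsilon^{-4/(1+\nu)})$ evaluations. Neither $\epsilon$ nor any problem constant need be known. For $\nu=0$, and with the usual halving and doubling of the radius, the value $1/2$ is sharp: every smaller threshold gives a worst-case exponent larger than 4. A variant with linear models, for convex problems with a bounded level set, has error $O(k^{-(1+\nu)/2})$ at every iteration $k$.

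Keywords: non-monotone algorithms, trust regions, nonsmooth optimization, evaluation complexity.

## 1 Introduction

We study the number of evaluations that a trust-region method needs to find an approximate critical point of

$$\min_{x\in X} f(x), \tag{1.1}$$

where $X\subseteq\mathbf R^n$ is nonempty, closed and convex. The function $f$ is bounded below and weakly convex, meaning that it becomes convex when a multiple of $\|x\|^2$ is added. This class contains functions with a Lipschitz gradient, convex functions, and finite maxima of both. We assume only that the value of $f$ and one subgradient can be computed at a given point.

Trust-region theory usually rests on the fact that a smooth model predicts the decrease in $f$ well once the radius is small. This is false near a kink, and the classical method can fail even on a polyhedral convex function (Apkarian *et al.* (2016); see Asl and Overton (2020) for linesearches). The established remedy is to improve the model, for example with a bundle of subgradients. Here we keep the model and change the acceptance test.

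Non-monotone tests were developed by Grippo *et al.* (1986) for linesearches, and by Deng *et al.* (1993) and Toint (1994) for trust regions. Toint compares the decrease achieved since a reference iteration with the sum of the decreases predicted since then. He was surprised to find that a very long, even infinite, memory performed best, and he called for tools that would explain such methods and their sensitivity to parameters. Later complexity analyses for smooth problems recover the order known for monotone methods (Cartis *et al.* (2015), Grapiglia and Sachs (2019)). Ding *et al.* (2026) still ask, for direct search, where non-monotone acceptance has a provable advantage. For nonsmooth problems, non-monotone linesearches have been analyzed for upper-$C^2$ functions, which have no convex kinks (Aragón-Artacho *et al.* (2025)). They have also been analyzed for convex functions when a prescribed sequence controls the steps (Krejić *et al.* (2022), Ferreira *et al.* (2023)).

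We read Toint's test with infinite memory as the requirement that the iterates stay below a slowly falling level. Our method accepts a step when the gap below that level is at least a fraction $\theta$ of the gap predicted by the model. Let $\nu\in[0,1]$ be the Hölder exponent of the subgradient. Under the assumptions of Section 2, we prove the following.

1. If $\theta>(1-\nu)/2$, an $\epsilon$-critical iterate is found in $O(\epsilon^{-4/(1+\nu)})$ evaluations, for arbitrary bounded model Hessians (Theorem 4). A single $\theta>1/2$ thus serves for all $\nu$. The classical method and Toint's methods can need of the order of $\epsilon^{-(1+\nu)/\nu}$ evaluations, which is more whenever $\nu<1$, and they can fail when $\nu=0$.
2. For $\nu=0$, with linear models and the radius halved or doubled, the worst-case order is exactly $\epsilon^{-4}$ if $\theta>1/2$. If $\theta<1/2$ it is at least $\epsilon^{-4-\vartheta}$ for some $\vartheta>0$, already for convex piecewise linear problems with simple bounds (Theorem 7).
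3. For convex problems with a bounded level set, linear models and $\theta>(1-\nu)/2$, a variant satisfies $f(x_k)-\min_X f=O(k^{-(1+\nu)/2})$ for every $k$ (Theorem 5).

The upper bounds are independent of $n$ and contain no logarithmic factor. For $\nu=0$, the order $\epsilon^{-4}$ is the best that we know for any method. It is attained by the subgradient method with a stepsize adapted to the number of iterations (Davis and Drusvyatskiy (2019)), and by bundle methods that use the modulus of weak convexity (Liang *et al.* (2023)). We know of no earlier bound of this kind for a ratio test on a smooth model. Adapting to $\nu$ by relaxing a descent test is the idea of Nesterov (2015), whose tolerance is set from the target accuracy. Here the algorithm generates the tolerance itself.

Section 2 describes the algorithms and Section 3 compares their worst cases. Section 4 introduces the variant for convex problems, and Section 5 concludes. The theorems are stated and proved in the appendix.

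## 2 The algorithms

The inner product and norm are Euclidean, $\mathcal N(x)$ is the normal cone to $X$ at $x$, and $(t)_+=\max[t,0]$. We write $g(x)$ for the subgradient computed at $x$, and $g_k=g(x_k)$. We assume that $f\ge f_{\rm low}$ on $X$ and that, for some $L,M>0$ and $\nu\in[0,1]$,

$$-\tfrac L2\|y-x\|^2\;\le\; f(y)-f(x)-\langle g(x),y-x\rangle\;\le\; M\|y-x\|^{1+\nu}\qquad(x,y\in X). \tag{2.1}$$

The first inequality expresses weak convexity. The second holds with $\nu>0$ if the gradient is $\nu$-Hölder continuous. It holds with $\nu=0$ and $M=2G$ if $f$ is $G$-Lipschitz and $\|g(x)\|\le G$.

Subgradients need not be small near a minimizer. Following Davis and Drusvyatskiy (2019), we therefore measure criticality by the norm of the gradient of the Moreau envelope,

$$\chi(x)=2L\|x-\hat x\|,\qquad \hat x=\arg\min_{y\in X}\left\{f(y)+L\|y-x\|^2\right\}. \tag{2.2}$$

This measure vanishes exactly at critical points. Moreover, the sum of $f$ and the indicator of $X$ has a subgradient of norm $\chi(x)$ at the nearby point $\hat x$. We let $k_\epsilon$ be the first $k$ with $\chi(x_k)<\epsilon$.

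### 2.1 The basic trust-region framework

At $x_k$ we use the model

$$m_k(x_k+s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle,\qquad \|H_k\|\le\omega, \tag{2.3}$$

where $H_k$ is symmetric and possibly indefinite. A step $s$ is *admissible* if $x_k+s\in X$ and $\|s\|\le\Delta_k$. We compute an admissible step $s_k$ whose predicted decrease $d_k=f(x_k)-m_k(x_k+s_k)$ satisfies the Cauchy-type condition

$$d_k\ge\kappa\left(-\langle g_k,s\rangle-\tfrac\omega2\|s\|^2\right)\quad\text{for all admissible } s, \tag{2.4}$$

with $\kappa\in(0,1]$. We also compute an approximate multiplier $\lambda_k\ge0$ such that, for some $n_k\in\mathcal N(x_k+s_k)$,

$$\|g_k+n_k+\lambda_ks_k\|\le\omega\|s_k\|\quad\text{and}\quad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{2.5}$$

We put $t_k=1/\lambda_k$, with $t_k=+\infty$ if $\lambda_k=0$.

Standard solvers meet both conditions with $\kappa=1$, without knowing $\omega$. A global minimizer of the model over admissible steps does so with its Lagrange multiplier. If $X=\mathbf R^n$, so does the unpreconditioned truncated conjugate-gradient step. One takes $\lambda_k=\|g_k\|/\Delta_k$ if the first inner iteration reaches the boundary. Otherwise one takes $\lambda_k=0$, since the first inner iterate then has norm at least $\|g_k\|/\omega$ and these norms increase (Steihaug (1983)).

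The basic algorithm, BTR, accepts $x_k+s_k$ if

$$\frac{f(x_k)-f(x_k+s_k)}{d_k} \tag{2.6}$$

is at least $\eta_1$. In its usual form, with $0<\eta_1<\eta_2<1$, the radius is halved after a rejection, kept if the ratio lies in $[\eta_1,\eta_2)$, and otherwise increased by a bounded factor. An iteration whose step is accepted is *successful*. We write $\mathcal S$ for the set of successful iterations and $\mathcal S_k=\{i\in\mathcal S\mid i<k\}$.

### 2.2 The algorithms of Toint

Toint (1994) replaces (2.6) by its maximum with

$$\frac{f(x_{r(k)})-f(x_k+s_k)}{d_k+\sum_{i\in\mathcal S_k,\ i\ge r(k)}d_i}, \tag{2.7}$$

where $r(k)\le k$ is a reference iteration. We include the current $d_k$ in the denominator, as his Lemma 1 requires; see also Conn *et al.* (2000), Section 10.1. Algorithm NMTR1 takes as reference the worst iterate within a memory of $p$ successful iterations, and NMTR2 chooses it adaptively. By chaining reference iterations, one sees that BTR, NMTR1 and NMTR2 all enforce

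$$f(x_0)-f(x_k)\ge\eta_1\sum_{i\in\mathcal S_k}d_i. \tag{2.8}$$

For $p=\infty$ the reference is always $x_0$. The method then maintains a *level* $R_k$, starting from $f(x_0)$. It accepts a step if $f(x_k+s_k)\le R_k-\eta_1d_k$, in which case it lowers the level by $\eta_1d_k$.

### 2.3 A new non-monotone trust-region algorithm

We keep the level, and call

$$\sigma_k=R_k-f(x_k)\quad\text{and}\quad w_k=R_k-m_k(x_k+s_k)=\sigma_k+d_k \tag{2.9}$$

the *slack* and the *predicted slack*.

**Slack trust-region algorithm (STR1)**

**Step 0: Initialization.** Choose $x_0\in X$, $R_0>f(x_0)$, radii $0<\Delta_0\le\bar\Delta$, and constants with

$$0<\eta\le\theta,\qquad\eta+\theta<1,\qquad\beta>0,\qquad0<\gamma_1<1<\gamma_2.$$

Set $k=0$.

**Step 1: Model definition.** Form the model (2.3).

**Step 2: Step calculation.** Find an admissible $s_k$ and a multiplier $\lambda_k$ satisfying (2.4) and (2.5).

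**Step 3: Acceptance of the trial point.** Compute

$$c_k=\min[\eta,\beta t_k]\,d_k\quad\text{and}\quad\rho_k=\frac{R_k-c_k-f(x_k+s_k)}{R_k-m_k(x_k+s_k)}. \tag{2.10}$$

If $\rho_k\ge\theta$, set $x_{k+1}=x_k+s_k$ and $R_{k+1}=R_k-c_k$. Otherwise set $x_{k+1}=x_k$ and $R_{k+1}=R_k$.

**Step 4: Trust-region radius update.** Set $\Delta_{k+1}=\min[\gamma_2\Delta_k,\bar\Delta]$ if $\rho_k\ge\theta$, and $\Delta_{k+1}=\gamma_1\Delta_k$ otherwise. Return to Step 1 with $k$ replaced by $k+1$.

Three comments are in order.

1. Toint's test with infinite memory corresponds formally to $\theta=0$, $\beta=\infty$ and $R_0=f(x_0)$. A finite $\beta$ slows the fall of the level when steps are forced to be short. A positive $\theta$ prevents one step from using up the slack. Ratios with the same quantity added above and below have been used in non-monotone methods (Fu and Sun (2005)) and for noisy functions (Sun and Nocedal (2023)).

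2. We have $d_k\ge0$ and $0\le c_k\le\eta w_k$. By induction the slack is always positive, and

$$\sigma_{k+1}\ge\theta w_k\ge c_k\qquad(k\in\mathcal S). \tag{2.11}$$

3. The step is accepted whenever

$$f(x_k+s_k)-m_k(x_k+s_k)\le(1-\eta-\theta)w_k. \tag{2.12}$$

This holds if the classical ratio (2.6) is at least $\eta+\theta$. Newton steps close to a smooth nondegenerate minimizer are therefore accepted.

## 3 The worst cases of Algorithms BTR, NMTR1, NMTR2 and STR1

We first run the three existing algorithms, with $H_k=0$ and the radius rule of Section 2.1, on

$$f(u,v)=\frac{|u|^{1+\nu}}{1+\nu}+\epsilon v,\qquad X=\{(u,v)\in\mathbf R^2\mid v\ge-2/\epsilon\}.$$

This problem satisfies (2.1) with $M=2$ and any $L$, and $f_{\rm low}=-2$. For small $\epsilon$, we have $\chi\ge\epsilon$ wherever $v\ge-1/\epsilon$, and the bound on $v$ is inactive in the steps considered below.

Let $\nu>0$ and fix $\bar\rho\in(\eta_1,\eta_2)$ with $\bar\rho-(1-\bar\rho)/2<\eta_1$. Start at $(u_0,0)$, where $u_0>0$ and $u_0^{2\nu}=\epsilon^2(1/\bar\rho-1)$. The step $-tg_0$ with $t=2u_0^{1-\nu}$ reverses the sign of $u$, decreases $f$ by $t\epsilon^2$, and has ratio $\bar\rho$. A step that is $\mu\ge2$ times longer has ratio

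$$\bar\rho-(1-\bar\rho)\frac{(2\mu-1)^{1+\nu}-1}{2\mu(1+\nu)}\le\bar\rho-\frac{1-\bar\rho}2<\eta_1.$$

Take any of the arbitrarily small $\epsilon$ for which $t\|g_0\|=2^{-i}\Delta_0$ with $i$ an integer. After $i$ rejections, both (2.6) and (2.7) equal $\bar\rho$ at every iteration, whatever the reference, and the radius stays fixed. Hence $k_\epsilon\ge1/(t\epsilon^2)$, which is a constant multiple of $\epsilon^{-(1+\nu)/\nu}$.

For $\nu=0$ we use the argument of Asl and Overton (2020). Start at $(1,0)$ with subgradients $(\pm1,\epsilon)$, and let $\tau=\sum_{i\in\mathcal S_k}t_i$. Then (2.8) gives $1+\epsilon^2\tau\ge\eta_1\tau$, so $\tau\le2/\eta_1$ if $\epsilon^2\le\eta_1/2$. Thus $v$ never falls below $-2\epsilon/\eta_1$, and $k_\epsilon=\infty$.

Table 1 sets these examples beside Theorems 4 and 7.

| method | $0<\nu\le1$ | $\nu=0$ |
|---|---|---|
| BTR, NMTR1, NMTR2 | at least $\epsilon^{-(1+\nu)/\nu}$ | infinite |
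| STR1, $\theta>1/2$ | at most $\epsilon^{-4/(1+\nu)}$ | exactly $\epsilon^{-4}$ |
| STR1, $\theta<1/2$ | at most $\epsilon^{-4/(1+\nu)}$ if $\theta>(1-\nu)/2$ | at least $\epsilon^{-4-\vartheta}$, $\vartheta>0$ |

Table 1: Worst-case order of $k_\epsilon$. Lower bounds use linear models and hold along a sequence $\epsilon\to0$. Those for STR1 use $\gamma_1=1/2$ and $\gamma_2=2$.

## 4 A variant for convex problems

When $f$ is convex, the level should fall more slowly, and it then serves as an upper bound that converges to the optimal value.

**Step 3 of a slack trust-region algorithm for convex problems (STR2)**

**Step 3: Acceptance of the trial point.** Proceed as in STR1, but with

$$c_k=\min[\eta,\beta t_kd_k]\,w_k, \tag{4.1}$$

where the minimum is $\eta$ if $\lambda_k=0$.

Properties (2.11) and (2.12) remain valid. We analyze STR2 with $\omega=0$. A step with $\lambda_k>0$ is then a projected subgradient step with stepsize $t_k$.

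For $\nu=0$ and $\theta>1/2$, Theorem 5 gives the rate $k^{-1/2}$, which no dimension-free first-order method can improve (Nemirovski and Yudin (1983)). The rate holds at every iterate. Nesterov and Shikhman (2015) obtain this property by averaging, whereas plain subgradient steps cannot have it if the stepsizes are fixed in advance (Kornowski and Shamir (2025)). Choosing the stepsizes by a ratio test removes this obstruction.

## 5 Conclusions

A non-monotone acceptance test is enough to extend the complexity theory of trust-region methods with bounded quadratic models to weakly convex nonsmooth problems. We note three more specific points.

1. A long memory alone does not improve the worst-case order. The level must also fall slowly when the steps are short.
2. The acceptance threshold, which affects only constants when $\nu=1$, affects the exponent when $\nu=0$. The transition occurs at $1/2$, well above customary values such as $0.1$.
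3. The proof uses no lower bound on the radius in terms of $\epsilon$. Iterations with a very small radius are counted through the distances from the iterate to a whole family of level sets.

We have not settled the case $\theta=1/2$, the exact exponent for $\theta<1/2$, or the sharpness of the threshold for $0<\nu<1$. The lower bound of Theorem 7 concerns STR1 only. No numerical experiments are reported.

## Appendix: Complexity theory for Algorithms STR1 and STR2

The assumptions of Section 2 hold throughout. We put

$$a=\frac2{1+\nu}\in[1,2].$$

The letter $C$ denotes positive constants that may change from one occurrence to the next. They depend only on $L$, $M$, $\nu$, $\omega$, $\kappa$, $\sigma_0$, $R_0-f_{\rm low}$ and the constants and radii of Step 0. In particular, they do not depend on $n$, $k$ or $\epsilon$.

Our first lemma shows that the radius keeps up with the slack, and that it suffices to count successful iterations.

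**Lemma 1** *For both algorithms,*

$$\sigma_{k+1}^{\,a}\le C\Delta_k^2\quad(k\in\mathcal S)\qquad\text{and}\qquad k\le C(1+|\mathcal S_k|)\quad(k\ge0). \tag{A.1}$$

**Proof.** By (2.1), (2.3) and $\Delta_k\le\bar\Delta$,

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le C\Delta_k^{1+\nu}. \tag{A.2}$$

Hence (2.12) shows that $w_j\le C\Delta_j^{1+\nu}$ for every unsuccessful $j$. We claim that, for every $k$,

$$R_k-f(x_k+s_k)\le C\Delta_k^{1+\nu}. \tag{A.3}$$

This is clear if $\Delta_k\ge\Delta_0$, since the left-hand side is at most $R_0-f_{\rm low}$.

Otherwise there is a last unsuccessful iteration $j<k$. Since $\Delta_k<\bar\Delta$, each iteration strictly between $j$ and $k$ multiplied the radius by $\gamma_2$. With $y=x_k+s_k$, we therefore have

$$r:=\max[\|y-x_j\|,\Delta_j]\le C\Delta_k.$$

The step $(\Delta_j/r)(y-x_j)$ is admissible at iteration $j$. So (2.4) and $d_j\le w_j$ give

$$-\langle g_j,y-x_j\rangle\le\frac r{\Delta_j}\left(\frac{d_j}\kappa+\frac\omega2\Delta_j^2\right)\le Cr\Delta_j^\nu.$$

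As $R_k\le R_j$, the first inequality in (2.1) yields $R_k-f(y)\le\sigma_j+Cr\Delta_j^\nu+\frac L2r^2$. Since $\sigma_j\le w_j$, this proves (A.3).

The first part of (A.1) follows from (A.3). For the second, (A.2), (A.3) and (2.11) give

$$C\Delta_k^{1+\nu}\ge w_k\ge\sigma_k\ge\theta^{|\mathcal S_k|}\sigma_0,$$

while $\Delta_k\le\Delta_0\gamma_2^{|\mathcal S_k|}\gamma_1^{k-|\mathcal S_k|}$. Taking logarithms completes the proof. □

When the multiplier is large, the step satisfies the usual distance estimate for a proximal step.

**Lemma 2** *If $\lambda_k>0$ and $\lambda_k\ge4\omega$, then, for all $y\in X$,*

$$\|x_k+s_k-y\|^2\le\|x_k-y\|^2+2t_k\left[f(y)-f(x_k)+d_k+\tfrac{L+\omega}2\|x_k-y\|^2\right]. \tag{A.4}$$

*In particular,*

$$\Delta_k^2\le2t_kd_k. \tag{A.5}$$

**Proof.** Put $x^+=x_k+s_k$. We have $\|s_k\|=\Delta_k$ and $\langle n_k,x^+-y\rangle\ge0$, so (2.5) gives

$$\lambda_k\langle s_k,x^+-y\rangle\le\langle g_k,y-x_k\rangle-\langle g_k,s_k\rangle+\omega\Delta_k\|x^+-y\|.$$

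The left-hand side equals $\frac{\lambda_k}2\left(\|x^+-y\|^2-\|x_k-y\|^2+\Delta_k^2\right)$. The three terms on the right are at most, respectively,

$$f(y)-f(x_k)+\tfrac L2\|x_k-y\|^2,\qquad d_k+\tfrac\omega2\Delta_k^2,\qquad\tfrac{3\omega}2\Delta_k^2+\tfrac\omega2\|x_k-y\|^2.$$

The terms in $\Delta_k^2$ may be dropped because $\lambda_k\ge4\omega$. This proves (A.4), and $y=x_k$ gives (A.5). □

We now apply (A.4) to many level sets at once. Define

$$r_k(\ell)=\operatorname{dist}\left(x_k,\{y\in X\mid f(y)\le R_k-\ell\}\right),\qquad\Psi_k(h)=\int_0^h\frac{r_k(\ell)^2}{\ell^{1+a}}\,d\ell.$$

Then $\Psi_k(h)\ge0$, with equality if $\sigma_k\ge h$, and unsuccessful iterations leave it unchanged. The integration over levels is modelled on the proofs of maximal and reverse Hölder inequalities, as in Gehring (1973).

The condition $\theta>(1-\nu)/2$ is equivalent to $1/(a\theta)<\int_1^\infty v^{-a}dv$. When it holds, we may fix $\delta\in(0,1/14)$ and $Q>1$, depending only on $\theta$ and $\nu$, such that

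$$2\delta+\frac2{a\theta}\le(2-14\delta)\int_1^Qv^{-a}dv. \tag{A.6}$$

**Lemma 3** *Let $\theta>(1-\nu)/2$. There is a constant $C_1$ with the following property, for both algorithms. Let $k\in\mathcal S$, with $\lambda_k>0$ and $\lambda_k\ge4\omega$. Suppose that $h>\sigma_{k+1}$ and $\alpha>0$ satisfy*

$$r_k(\ell)\le(\ell-\sigma_k)_+/\alpha\quad(0<\ell\le2h), \tag{A.7}$$

$$(L+\omega)h\le\delta\alpha^2\quad\text{and}\quad c_kh\le\delta\theta\alpha^2t_kd_k. \tag{A.8}$$

*Then*

$$\frac1{C_1}\le\Psi_k(h)-\Psi_{k+1}(h)+\begin{cases}0&\text{if }\sigma_{k+1}\le h/Q,\\ C\,t_kd_k\,h^{-a}&\text{otherwise.}\end{cases} \tag{A.9}$$

**Proof.** Write $\sigma=\sigma_{k+1}$, and drop the index $k$ from $c$, $d$, $t$ and $w$. Only levels $\ell\in(\sigma,h]$ contribute to $\Psi_{k+1}(h)$. For these, (2.11) gives $\ell+c\le2\ell\le2h$.

Let $y$ be a point of $X$ nearest to $x_k$ with $f(y)\le R_k-c-\ell=R_{k+1}-\ell$, and put $e=(\ell+c-\sigma_k)_+\le2h$. Then $f(y)\le f(x_k)-e$. By (A.7) and (A.8), we also have $\frac{L+\omega}2\|x_k-y\|^2\le\delta e$. Hence (A.4) gives

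$$r_{k+1}(\ell)^2-r_k(\ell+c)^2\le2t[d-(1-\delta)e]\le2t\min[d,\ w-(1-\delta)\ell]. \tag{A.10}$$

To account for the shift by $c$, note that

$$\ell^{-1-a}-(\ell+c)^{-1-a}\le3c\,\ell^{-2-a},\qquad r_k(\ell+c)\le\frac{2\ell}\alpha,\qquad\int_h^{h+c}\frac{r_k(\ell)^2}{\ell^{1+a}}d\ell\le\frac{c\,h^{1-a}}{\alpha^2}.$$

Therefore

$$\int_\sigma^h\frac{r_k(\ell+c)^2}{\ell^{1+a}}d\ell\le\Psi_k(h)+\frac c{\alpha^2}\left[h^{1-a}+12\int_\sigma^h\ell^{-a}d\ell\right]. \tag{A.11}$$

Moreover, (A.8) and $\theta d\le\sigma<h$ give $c/\alpha^2\le\delta\theta td/h\le\delta t$, while (A.1) and (A.5) give

$$td\,\sigma^{-a}\ge1/C. \tag{A.12}$$

Suppose that $\sigma\le h/Q$. We use the second term of the minimum in (A.10), together with (A.11), $w\le\sigma/\theta$ and (A.6):

$$\begin{aligned}\Psi_{k+1}(h)-\Psi_k(h)&\le t\left[\delta h^{1-a}+2w\int_\sigma^h\ell^{-1-a}d\ell-(2-14\delta)\int_\sigma^h\ell^{-a}d\ell\right]\\&\le t\sigma^{1-a}\left[\delta+\frac2{a\theta}-(2-14\delta)\int_1^Qv^{-a}dv\right]\le-\delta t\sigma^{1-a}.\end{aligned}$$

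Since $\sigma\ge\theta d$, (A.12) bounds the last expression by $-1/C_1$ for a suitable $C_1$.

If $\sigma>h/Q$, the first term of the minimum in (A.10), with (A.11) and $c/\alpha^2\le td/h$, gives $\Psi_{k+1}(h)-\Psi_k(h)\le Ctd\,h^{-a}$. By (A.12) we also have $1/C_1\le Ctd\,h^{-a}$. Adding these two inequalities proves (A.9). □

Iterations with a small slack are thus paid for by a decrease of $\Psi$. The others will be paid for by the fall of the level.

**Theorem 4** *Let the assumptions of Section 2 hold and let $\theta>(1-\nu)/2$. Then Algorithm STR1 satisfies*

$$k_\epsilon\le C\epsilon^{-4/(1+\nu)}\quad\text{for all }\epsilon\in(0,1].$$

**Proof.** Put $\alpha=\epsilon/4$, $\lambda_*=\max[4\omega,\beta/\eta]$, $r=\alpha/(6\lambda_*+L)$ and

$$h=\min\left[\epsilon^2,\ \epsilon^2\sigma_0,\ \frac{\delta\alpha^2}{L+\omega},\ \frac{\delta\theta\alpha^2}\beta,\ \frac{\theta\kappa\alpha r}2\right].$$

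Then $\epsilon^2/C\le h\le1$ and $\Psi_0(h)=0$. Consider a successful iteration $k<k_\epsilon$.

We first verify (A.7). By (2.2), $\|\hat x_k-x_k\|\ge2\alpha/L$ and $f(\hat x_k)\le f(x_k)-L\|\hat x_k-x_k\|^2$. Let $y=x_k+\tau(\hat x_k-x_k)$ with $\tau\in[0,1]$. Convexity of $f+\frac L2\|\cdot\|^2$ and the first inequality in (2.1) give

$$\max\left[f(y)-f(x_k),\ \langle g_k,y-x_k\rangle\right]\le-\tfrac L2\tau\|\hat x_k-x_k\|^2\le-\alpha\|y-x_k\|. \tag{A.13}$$

Since $2h\le2\alpha^2/L$, this implies (A.7).

Suppose now that $\lambda_k<\lambda_*$, and take $y$ in (A.13) with $\|y-x_k\|=r$. If $\Delta_k\ge r$, then (2.4) gives $d_k\ge\kappa\alpha r/2$. If $\Delta_k<r$, then (2.5) gives

$$\langle g_k,y-x_k-s_k\rangle\ge-(\omega+\lambda_*)\|s_k\|\,\|y-x_k-s_k\|\ge-2(\omega+\lambda_*)r^2,$$

and hence

$$d_k\ge-\langle g_k,s_k\rangle-\tfrac\omega2r^2\ge\alpha r-3\lambda_*r^2\ge\alpha r/2.$$

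In both cases $\sigma_{k+1}\ge\theta d_k\ge h$, so that $\Psi_{k+1}(h)=0$. In addition, $c_k\ge\beta d_k/\lambda_*\ge h^a/C$.

Suppose instead that $\lambda_k\ge\lambda_*$, so that $c_k=\beta t_kd_k$. If $\sigma_{k+1}\ge h$, then again $\Psi_{k+1}(h)=0$, and $c_k\ge h^a/C$ by (A.1) and (A.5). If $\sigma_{k+1}<h$, then (A.8) holds by the choice of $h$, and Lemma 3 applies.

In every case we have obtained

$$1/C_1\le\Psi_k(h)-\Psi_{k+1}(h)+Cc_kh^{-a}.$$

We sum over $k\in\mathcal S_j$, for any finite $j\le k_\epsilon$. The $c_k$ add up to at most $R_0-f_{\rm low}$, so $|\mathcal S_j|\le Ch^{-a}\le C\epsilon^{-2a}$. The second part of (A.1) gives the result. □

For convex problems we use the same argument with a value of $h$ that decreases with the level.

**Theorem 5** *Let the assumptions of Section 2 hold with $L=0$ and $\omega=0$, and let $\theta>(1-\nu)/2$. Suppose that $\{x\in X\mid f(x)\le R_0\}$ has diameter at most $D$, where $0<D<\infty$. Then Algorithm STR2 satisfies*

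$$f(x_k)-f_*\le R_k-f_*\le Ck^{-(1+\nu)/2}\quad\text{for all }k\ge1,$$

*where $f_*=\min_Xf$ and $C$ may also depend on $D$.*

**Proof.** Lemmas 1–3 did not use $L>0$. Let $x_*$ be a minimizer, and put $E_k=R_k-f_*>0$ and

$$h_k=E_k\min\left[\frac\theta2,\ \frac{\sigma_0}{R_0-f_{\rm low}},\ \frac\theta{2D}\sqrt{\delta/\beta}\right].$$

Then $h_k$ is non-increasing and $\Psi_0(h_0)=0$. Let $k\in\mathcal S$. The model underestimates $f$, so $w_k\ge\sigma_{k+1}$.

If $\sigma_{k+1}\ge h_k$, then $\Psi_{k+1}(h_k)=0$. By (4.1), (A.5) and (A.1),

$$c_k\ge\min[\eta,\beta\Delta_k^2/2]\,h_k\ge E_k^{1+a}/C.$$

If $\sigma_{k+1}<h_k$, then $\sigma_k\le w_k<h_k/\theta\le E_k/2$. It follows that $\lambda_k>0$, since otherwise $x_k+s_k$ would minimize the model on $X$, giving $w_k\ge E_k$. Convexity on the segment $[x_k,x_*]$ gives (A.7) with $h=h_k$ and $\alpha=E_k/(2D)$. Condition (A.8) follows from $c_k\le\beta t_kd_kh_k/\theta$. So Lemma 3 applies.

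To bound the last term in (A.9), take $y=x_*$ in (A.4). This gives $0\le D^2-t_kE_k$, and so $t_kd_k\le D^2/2$. If $\sigma_{k+1}>h_k/Q$, we deduce that $c_k\ge t_kd_kw_k/C\ge t_kd_kE_k/C$.

In every case, therefore,

$$1/C_1\le\Psi_k(h_k)-\Psi_{k+1}(h_{k+1})+Cc_kE_k^{-1-a}.$$

Now $c_kE_k^{-1-a}\le\int_{E_{k+1}}^{E_k}E^{-1-a}dE$, so summation gives $|\mathcal S_k|\le CE_k^{-a}$ for all $k$. By (A.1) and $E_k\le E_0$, we conclude that $k\le CE_k^{-a}$. □

It remains to show that $1/2$ is the true threshold when $\nu=0$. We first construct a periodic motion in continuous time. Its slack $\psi$ has many nested dips, and $\int1/\psi$ will count iterations. Inequalities between vectors are componentwise.

**Lemma 6** *For each $b>1$ there are $A,K>1$ with the following property. For every integer $J\ge1$ there exist a vector $u\ge0$ and a Lipschitz curve $z(\tau)\ge0$ of period one, with $z(0)=0$, such that $\psi=1-\langle u,z\rangle$ satisfies, almost everywhere,*

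$$\dot z+u\ge0,\qquad\langle\dot z+u,z\rangle\le b\psi,\qquad\|u\|,\|\dot z\|\le A^J,\qquad2^{-J}\le\psi\le1, \tag{A.14}$$

*and*

$$\int_0^1\frac{d\tau}{\psi}\ge K^J,\qquad\int_0^1\psi\,d\tau\ge\frac1{1+b}. \tag{A.15}$$

**Proof.** Fix $b_0\in(1,b)$ and an integer $q\ge10$ such that $\zeta=2/(q-1)$ satisfies $b_0+\zeta\le b(1-\zeta)$. On $[0,1/q]$ put

$$\phi(\tau)=\sqrt{2b_0(\tau+\tau_*)}-\sqrt{2b_0\tau_*}.$$

Because $b_0>1$, we can choose $\tau_*>0$ so that $\phi(1/q)^2=2/q$. On this interval $\phi'>0$ and $\phi\phi'\le b_0$. Extend $\phi$ affinely to $[1/q,1]$ with $\phi(1)=0$, and call its slope there $-\mu$. Then $\phi$ is Lipschitz, $\mu\max\phi=\zeta$, and $\mu^2=2q/(q-1)^2$.

We define generations of intervals, generation 0 being $[0,1]$. Each interval $I$ is cut into $q^2$ equal parts. The first $q$ parts form its *head*, and the other parts belong to the next generation.

Start from $\psi_0=1$. For $j=0,\dots,J-1$ and each interval $I$ of generation $j$, with left end $\tau_I$, put $S_I=\min_I\psi_j$ and introduce a new coordinate:

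$$u_I=\mu\sqrt{S_I/|I|},\qquad z_I(\tau)=\sqrt{S_I|I|}\;\phi\!\left(\frac{\tau-\tau_I}{|I|}\right)\ \text{ on }I,\qquad z_I=0\ \text{ elsewhere}.$$

Let $\psi_{j+1}$ be $\psi_j$ minus the sum of $u_Iz_I$ over this generation, so that $\psi=\psi_J$. On $I$ we have $\psi_{j+1}\ge(1-\zeta)S_I$, which gives the bounds on $\psi$. Generation $j$ has at most $q^{2j}$ intervals, each of length $q^{-2j}$, which gives the bounds on $u$ and $\dot z$. Since $\phi'\ge-\mu$, we have $\dot z+u\ge0$.

The product $(\dot z_I+u_I)z_I$ vanishes outside the head of $I$, and different heads do not overlap. On the head of $I$ the product is at most $(b_0+\zeta)S_I$, while $\psi=\psi_{j+1}\ge(1-\zeta)S_I$. This completes the proof of (A.14). Integrating its second inequality over a period gives $1-\int\psi\le b\int\psi$, which is the second part of (A.15).

We claim that on each interval $I$ of generation $j$, the function $\psi_j$ is affine and at most $(1+q^{-2})S_I$. This holds for $j=0$. If it holds for $I$, then $\psi_{j+1}$ is affine on each interval of the next generation in $I$, and varies there by at most

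$$q^{-2}(q^{-2}+\mu^2)S_I\le q^{-2}(1-\zeta)S_I.$$

This proves the claim by induction.

Let $I'$ be $I$ without its head. The mean of $u_Iz_I$ over $I'$ is $S_I/(q-1)$. Jensen's inequality therefore gives

$$\int_{I'}\frac{d\tau}{\psi_{j+1}}\ge K\frac{|I|}{S_I}\ge K\int_I\frac{d\tau}{\psi_j},\qquad K=\frac{1-1/q}{1+q^{-2}-1/(q-1)}>1.$$

Summing over each generation and iterating proves the first part of (A.15). □

We finally build a problem on which the algorithm follows this motion. As is customary in lower bounds, the objective is obtained from a maximum of affine functions that interpolate prescribed data.

**Theorem 7** *Consider Algorithm STR1 with $\omega=0$, $\gamma_1=1/2$ and $\gamma_2=2$. Fix its other constants, the radii $\Delta_0$ and $\bar\Delta$, the initial slack $\sigma_0$, and $L>0$. There exist constants $M$, $C$ and $\vartheta\ge0$, with $\vartheta>0$ if $\theta<1/2$, and a sequence of values $\epsilon\to0$, with the following property. For each such $\epsilon$ there are a convex piecewise linear function, a choice of its subgradients and a set $X$ defined by simple bounds, in a dimension depending on $\epsilon$, such that (2.1) holds with $\nu=0$, $f(x_0)-f_{\rm low}=2$, and*

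$$k_\epsilon\ge\epsilon^{-4-\vartheta}/C.$$

**Proof.** If $\theta<1/2$, choose $1<b<b'<1/\theta-1$ and apply Lemma 6. Otherwise choose $0=b<b'<1/\theta-1$, and take $u=z=0$ and $A=K=1$, which also satisfy (A.14) and (A.15). Fix $\xi>0$ so small that

$$b+\xi<b',\qquad2\xi\sigma_0\le\Delta_0,\qquad3\beta\xi\sigma_0\le\eta,\qquad\theta(1+b')<1-\beta b'\xi\sigma_0. \tag{A.16}$$

We let $J\to\infty$, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the indices. In this proof $k$ numbers the successful iterations only. We prescribe their data, and then check that the algorithm produces them.

*Stepsizes.* Put $T=(4A^2)^{-J}$, $S=T^2$ and

$$Z(\tau)=\sqrt{ST}\,z(\tau/T),\qquad U=\sqrt{S/T}\,u,\qquad\Sigma=S-\langle U,Z\rangle.$$

Then

$$\|U\|,\|\dot Z\|\le2^{-J},\qquad2^{-J}S\le\Sigma\le S,\qquad\langle\dot Z+U,Z\rangle\le b\Sigma.$$

Partition $[0,T]$ by advancing from each node $\tau$ by $\xi\Sigma(\tau)$, and merging the last incomplete piece with the previous one. A piece with left end $\tau$ has length $t\in[\xi\Sigma(\tau),3\xi\Sigma(\tau)]$, and $\Sigma$ varies on it by a factor $1+o(1)$. Define $\epsilon$ by

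$$\epsilon^2T=\beta b'\sum t\,\Sigma(\tau), \tag{A.17}$$

where the sum is over the pieces. By (A.15), $S/C\le\epsilon^2\le\beta b'S$. Extend the partition periodically.

A preliminary phase reduces the slack to about $S$. Starting from $v_0=\sigma_0$, and while $v_k>S(1+T)$, put

$$Z_k=0,\qquad t_k=\xi v_k,\qquad v_{k+1}=v_k-t_k(\beta b'v_k-\epsilon^2).$$

Then $v_{k+1}-S\le(1-\beta b't_k)(v_k-S)$ and $v_{k+1}\ge(1-\beta b't_k)v_k$. So the phase is finite, its stepsizes add up to $O(J)$, and its final value is $S(1+O(T))$. From the index at which it ends, we run through the periodic partition from $\tau=0$. We redefine $v_k$ as the value of $\Sigma$ at the current node, let $Z_k$ be the value of $Z$ there, and let $t_k$ be the length of the next piece.

*Values and levels.* Put $\tau_k=\sum_{i<k}t_i$, and let $N$ be the last index with $\epsilon^2\tau_N\le1$. Define

$$d_k=b'v_k,\qquad f_k=\langle U,Z_k\rangle-\epsilon^2\tau_k,\qquad R_k=\sigma_0-\beta\sum_{i<k}t_id_i.$$

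In the preliminary phase $R_k-f_k=v_k$. Afterwards, by (A.17), the sums of $\beta t_id_i$ and of $\epsilon^2t_i$ agree over each full period, so $R_k-f_k=v_k+O(ST)$. Since $v_k\ge2^{-J}S$, we have throughout

$$R_k-f_k=(1+o(1))v_k,\qquad1-\beta b'\xi\sigma_0-o(1)\le\frac{v_{k+1}}{v_k}\le2,\qquad f_k-f_{k+1}=o(v_k). \tag{A.18}$$

*Iterates and subgradients.* Let $D_k$ be the largest number of the form $2^{-i}\Delta_0$ that is at most $\xi v_k$. Then $D_k>\xi v_k/2$ and $D_{k+1}\le2D_k\le\Delta_0$. With $e_i$ denoting coordinate vectors, put

$$x_k=\Big(-\epsilon\tau_k,\ \ Z_k,\ \ \tfrac14D_ke_k,\ \ \sum_{i<k}l_ie_i\Big)\qquad(0\le k\le N),$$

and let $X$ be the set of points whose third block is nonnegative. The first three blocks of $s_k=x_{k+1}-x_k$ have total squared norm at most $(5/16+o(1))D_k^2$. We may thus choose $l_k\in[D_k/2,D_k]$ so that $\|s_k\|=D_k$. For $k<N$, define

$$g_k=-\frac{s_k}{t_k}+\pi_k(0,0,e_k,0),\qquad\pi_k=\frac4{D_k}\left(d_k-\frac{D_k^2}{t_k}\right).$$

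Since $D_k^2/t_k\le\xi v_k$, we have $0\le\pi_k\le8b'/\xi$. Also $\|g_k\|\le G:=1+8b'/\xi$ and $\langle g_k,s_k\rangle=-d_k$.

*The objective.* Put $V_k=(Z_{k+1}-Z_k)/t_k+U$. Averaging over a piece shows that $V_k\ge0$ and $\langle V_k,Z_{k+1}\rangle\le(b+o(1))v_k$, and both facts are trivial in the preliminary phase. For $j\ne k$,

$$\begin{aligned}f_k+\langle g_k,x_j-x_k\rangle-f_j&=f_k-f_j-d_k+\langle s_k,x_{k+1}-x_j\rangle/t_k\\&\le f_k-f_{k+1}-d_k+\langle V_k,Z_{k+1}-Z_j\rangle+D_k^2/t_k\\&\le(b+\xi-b'+o(1))v_k<0.\end{aligned}$$

In the second line, the first block cancels the term in $\epsilon^2$ of $f_{k+1}-f_j$, and the last two blocks contribute at most $D_k^2/t_k$. The third line uses $\langle V_k,Z_j\rangle\ge0$.

Let $W=4G+8/\xi$, write $x^{(4)}$ for the fourth block of $x$, and set

$$f(x)=\max\Big[-2,\ \ \max_{k<N}\big(f_k+\langle g_k,x-x_k\rangle\big)+W\max_{i<N}\big(x_i^{(4)}-l_i\big)_+\Big].$$

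This function is convex and $(G+W)$-Lipschitz. For $k<N$ it has value $f_k\ge-1$ and subgradient $g_k$ at $x_k$. In particular $f(x_0)=0$.

*The run.* At $x_k$ with radius $D_k$, condition (2.5) holds for $s_k$ with $\lambda_k=1/t_k$ and $n_k=-\pi_k(0,0,e_k,0)$. The step is unique because $\lambda_k>0$, and the fourth block determines the multiplier. By (A.16), $c_k=\beta t_kd_k$. For $k<N-1$, (A.18) and (A.16) then give

$$\rho_k=\frac{R_{k+1}-f_{k+1}}{R_k-f_k+d_k}\ge\frac{1-\beta b'\xi\sigma_0}{1+b'}-o(1)>\theta,$$

so this step is accepted.

For a radius of at least $2D_k$, the step satisfying (2.5) is obtained from $s_k$ by keeping coordinate $k$ of the third block and multiplying all other coordinates by some $\mu\ge2$. At the resulting point, $f$ is at least

$$f_k-G\mu D_k+W(\mu-1)l_k\ge f_k+4D_k/\xi\ge R_k,$$

so this step is rejected. On arrival at $x_k$ the radius is $2^iD_k$ for some integer $i\ge0$. It is therefore halved until it equals $D_k$, and by induction the algorithm visits $x_0,\dots,x_{N-1}$.

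*The count.* Let $k<N$. If $f(\hat x_k)>-2$, then $f$ has slope $\epsilon$ in the first coordinate near $\hat x_k$, and optimality in (2.2) gives $\chi(x_k)\ge\epsilon$. Otherwise $\|\hat x_k-x_k\|\ge1/(G+W)$, and the same inequality holds for large $J$. Hence $k_\epsilon\ge N$.

The run contains at least $1/(2\epsilon^2T)$ full periods. By (A.15), the number of pieces in each is at least

$$\frac1{4\xi}\int_0^T\frac{d\tau}\Sigma\ge\frac{K^JT}{4\xi S}.$$

Thus $N\ge K^J\epsilon^{-4}/C$. Since $\epsilon$ is within a constant factor of $T=(4A^2)^{-J}$, the theorem follows with $\vartheta=\ln K/\ln(4A^2)$. □
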